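# A Coalescent Limit for Undersmoothed Modal Clustering in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard consistency theorems for modal clustering ask that two derivatives of the density estimator converge. This paper determines, in dimension three, what kernel modal clustering does when only the first derivative converges, that is, for bandwidths $n^{-a}$ with $1/7<a<1/5$. The density is assumed to be Morse, with a single direction of least curvature at each mode, and the kernel to be smooth, radial and compactly supported. Every population cluster then has two natural halves. We prove that the partition induced on finitely many generic points of one half converges in law to Kingman's coalescent, stopped at an explicit time that depends only on $a$ and on the Hessian at the mode. This time is finite and positive exactly when $a$ lies between two explicit thresholds. In that range the half breaks into a random finite number of macroscopic clusters, each spread evenly over it, and the distance in measure to the ideal clustering has a nondegenerate limit law.

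*Key words and phrases:* Clustering consistency, distance in measure, Kingman's coalescent, modal clustering, undersmoothing.

## 1. Introduction

Modal clustering puts two points in the same group when steepest ascent of the density leads them to the same mode. Chacón (2015) formulated the resulting partition of the whole space as a population goal, and proposed the distance in measure as a loss for estimating it. His Theorem 4.1 states that the plug-in clustering of a univariate density is consistent if the first and second derivatives of the estimator converge uniformly.

The multivariate theory has since grown considerably. Arias-Castro, Mason and Pelletier (2016) and Arias-Castro and Qiao (2022) proved consistency of estimated gradient lines and of hill-climbing methods. Azizyan et al. (2015) and Chen, Genovese and Wasserman (2017) obtained error bounds, and Arias-Castro and Qiao (2026) constructed confidence bands for gradient lines. In one dimension, Casa, Chacón and Menardi (2020) found the asymptotic form of the expected distance in measure, for bandwidths that make the second derivative consistent.

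The clusters, however, are defined by the gradient alone, so it is natural to ask how much survives without the second derivative. Spurious modes are then known to appear. They have been counted by Mammen, Marron and Fisher (1992), Konakov and Mammen (1997) and Geshkovski, Rigollet and Sun (2024). Counting them does not settle the question, because the distance in measure ignores a mode that attracts little probability.

Here we answer the question for kernel estimators in three dimensions, under conditions (F) and (K) below and for every bandwidth $n^{-a}$ with $1/7<a<1/5$. Consistency fails throughout this range, and we find the limit law of the loss. Our main finding concerns an explicit subinterval of exponents. There the estimator produces a few large clusters whose number and sizes remain random in the limit. Within each half of a true cluster, the label of a point becomes independent of its position. The law of the labels is Kingman's coalescent.

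The proof borrows three ideas from probability theory. Motion in a weak random field with a drift is asymptotically diffusive (Kesten and Papanicolaou, 1979). Nearby points of a planar isotropic Brownian flow of gradient type approach each other (Le Jan, 1985; Baxendale and Harris, 1986). Coalescing planar random walks give Kingman's coalescent on a logarithmic time scale (Cox and Griffeath, 1986). None of those theorems applies directly, since our curves must be followed until the noise is as large as the drift and stops them.

Section 2 introduces the objects that appear in the limit. Section 3 states the limit theorem and its consequence for the distance in measure, and Section 4 discusses its scope. The proof is in the Appendix.

## 2. Half-Clusters and Random Partitions

We assume the following about the distribution $P$ of the data.

**(F)** $P$ has a $C^3$ density $f$ on $\mathbb R^3$ that vanishes at infinity. It has finitely many critical points in $\{f>0\}$, all nondegenerate. At each mode, the eigenvalues of $-\nabla^2f$ satisfy $\lambda_1<\lambda_2\le\lambda_3$.

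Let $\gamma_x$ solve $\gamma_x'=\nabla f(\gamma_x)$ with $\gamma_x(0)=x$. The ideal clustering $\mathscr C_0$ consists of the domains of attraction of the modes, which cover $P$-almost every point.

### 2.1 The Two Halves of a Modal Cluster

Fix a mode, take it as the origin, and use its eigenvectors as axes. Write
$$\kappa_j=\lambda_j/\lambda_1,\qquad \Lambda=\operatorname{diag}(\kappa_2,\kappa_3).$$
It is classical that almost all ascent curves arrive along the first axis, from one side or the other. We need this in the following form.

**Lemma 2.1.** *Assume* (F).

(a) *On the cluster of the mode, $\ell(x)=\lim_{t\to\infty}e^{\lambda_1t}\gamma_{x,1}(t)$ exists. The sets $H^\pm=\{\pm\ell>0\}$ are open and nonempty, and $\{\ell=0\}$ is null.*

(b) *For almost every pair of points in $H^\pm$, their curves cross the plane $x_1=\pm z$ at a mutual distance of exact order $z^{\kappa_2}$ as $z\downarrow0$.*

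*Proof.* Both $\gamma_x(t)$ and its derivative in $x$ are $O(e^{-\lambda_1t})$, locally uniformly. With $q(x)=\partial_1f(x)+\lambda_1x_1=O(|x|^2)$, we have
$$\ell(x)=x_1+\int_0^\infty e^{\lambda_1t}q(\gamma_x(t))\,dt.$$
So $\ell$ is $C^1$ and $\nabla\ell(0)=e_1$. The identity $\ell(\gamma_x(t))=e^{-\lambda_1t}\ell(x)$ shows that $\nabla\ell$ never vanishes, which gives (a). On $H^\pm$, variation of constants also shows that the last two coordinates of $\gamma_x$ are $O(|\gamma_{x,1}|^{1+c})$ for some $c>0$.

In the parameter $s=\log(1/z)$, the difference $\delta=(\delta_2,\delta_3)$ of two curves satisfies $\delta'=-\{\Lambda+O(e^{-s})\}\delta$. This proves (b) if $\kappa_2=\kappa_3$. Otherwise the cone $|\delta_2|\ge|\delta_3|$ is invariant for large $s$. A nonzero difference that enters it has order $e^{-\kappa_2s}$, and one that never does is $O(e^{-\kappa_3s})$. Given the first curve, each line parallel to the second axis in a cross-section therefore contains at most one exceptional point. Fubini's theorem finishes the proof. ∎

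We call $H^+$ and $H^-$ the *half-clusters* of the mode.

### 2.2 Kingman's Coalescent

The coalescent of Kingman (1982) starts from a partition into singletons and merges each pair of blocks at rate one. Started from the positive integers, it has finitely many blocks at each time $\tau>0$. Given their number, the block frequencies, listed in random order, are uniform on the simplex.

Let $F_1(\tau)\ge F_2(\tau)\ge\cdots$ be the ranked frequencies. At $\tau=0$ they all vanish, and at $\tau=\infty$ there is a single block.

## 3. The Limit of Undersmoothed Clusterings

Given a sample $X_1,\dots,X_n$ from $P$, let
$$\hat f_n(x)=\frac1{nh^3}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad h=n^{-a},$$
where the kernel satisfies the following condition.

**(K)** $K$ is a radial $C^\infty$ probability density supported in the unit ball.

Let $\widehat{\mathscr C}_n$ consist of the domains of attraction of the strict local maxima of $\hat f_n$. On compact sets, the Hessian of $\hat f_n$ converges uniformly when $a<1/7$, and the gradient does when $a<1/5$.

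With each mode associate the thresholds
$$a_-=\frac{\kappa_2}{6\kappa_2+1},\qquad a_+=\frac{2\kappa_2-1}{10\kappa_2-3},$$
which satisfy $1/7<a_-<a_+<1/5$, and the numbers
$$\theta=\frac{4\{a+\kappa_2(6a-1)\}}{(2\kappa_2+1)(7a-1)},\qquad \nu=\sqrt{(2\kappa_2+1)(2\kappa_3+1)}.$$
Define its coalescence time by
$$\tau=\begin{cases}\infty,&a\le a_-,\\ \nu\log(1/\theta),&a_-<a<a_+,\\ 0,&a\ge a_+.\end{cases}\tag{3.1}$$

**Theorem 3.1.** *Assume* (F) *and* (K), *and let $1/7<a<1/5$. For every $m$ and $P^m$-almost every $(x_1,\dots,x_m)$:*

(a) *With probability tending to one, the ascent curve of $\hat f_n$ from each $x_i$ converges to a nondegenerate local maximum.*

(b) *The partition of $\{1,\dots,m\}$ induced by $\widehat{\mathscr C}_n$ converges in law. In the limit, points of different half-clusters lie in different blocks. Within each half-cluster, independently, the partition is Kingman's coalescent at the time $\tau$ of its mode.*

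In particular, when $a_-<a<a_+$, two points of the same half are separated with limiting probability $\theta^\nu$. This depends neither on the kernel nor on the positions of the points.

An informal explanation of (3.1) is as follows. Measure length in units of $h$, and let $R\asymp(nh^7)^{-1/2}$. At distance $T$ from the mode, two true curves are $h^{\kappa_2-1}T^{\kappa_2}$ apart, while the noise has displaced the estimated curves sideways with variance about $\Theta=R^2/T$. The noise takes over at $\Theta\approx R^\theta$. From then on the curves behave like planar diffusions that stick together on meeting, and a pair meets at rate $\nu/\log\Theta$ per unit of $\log\Theta$. Spurious modes stop the curves at $\Theta\approx R$. Integrating the rate gives $\tau$.

### 3.1 The Distance in Measure

The distance in measure of Chacón (2015) can be written as
$$d_P(\mathscr C,\mathscr D)=1-\sup_\pi\sum_iP(C_i\cap D_{\pi(i)}),$$
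where $\pi$ ranges over matchings of the clusters. We use this formula for $\widehat{\mathscr C}_n$, so that any unassigned mass counts as error. That mass tends to zero in probability by Theorem 3.1(a).

**Corollary 3.2.** *Under the assumptions of Theorem* 3.1:

(a) *For each half-cluster $H$, the ranked values of $P(C\mid H)$, $C\in\widehat{\mathscr C}_n$, converge in finite-dimensional distribution to $(F_j(\tau))_{j\ge1}$.*

(b) *For every Borel set $A\subset H$ with $P(A)>0$,*
$$\sum_{C\in\widehat{\mathscr C}_n}\{P(C\mid A)-P(C\mid H)\}^2\to0\quad\text{in probability}.$$

(c) *With $k$ indexing the modes, and independent variables $F_k^\pm$ distributed as $F_1(\tau_k)$,*
$$d_P(\widehat{\mathscr C}_n,\mathscr C_0)\ \xrightarrow{\ d\ }\ 1-\sum_k\max\{P(H_k^+)F_k^+,\ P(H_k^-)F_k^-\}.$$

The limit in (c) is at least $\sum_k\min\{P(H_k^+),P(H_k^-)\}>0$. It is nondegenerate as soon as $a_-<a<a_+$ for one mode. It equals one when $a\ge a_+$ for all modes.

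### 3.2 An Example

Let $P$ be centered normal with covariance $\operatorname{diag}(2,1,1)$. There is a single true cluster, and its halves are the half-spaces $\{\pm x_1>0\}$. Here $a_-=2/13$, $a_+=3/17$ and $\nu=5$.

For $1/7<a\le2/13$, the estimated clustering converges to the two half-spaces. For $3/17\le a<1/5$, its largest cluster has vanishing mass. For $h=n^{-1/6}$, two points of the same half-space are separated with limiting probability $(4/5)^5\approx0.33$.

## 4. Discussion

The second-derivative hypothesis in consistency theorems cannot simply be dropped, even for a kernel estimator and normal data in $\mathbb R^3$. Nor can it always be traded for a different population goal. Between the two thresholds, cluster sizes remain random, and Corollary 3.2(b) says that the clusters within a half are finely interleaved.

Dimension three matters because the cross-section of the flow is a plane, where meeting probabilities are ratios of logarithms. For the same reason convergence should be expected to be slow, and we make no finite-sample claim. The proof uses the compact support of $K$ to obtain independence. It does not cover the Gaussian kernel, a repeated smallest eigenvalue, or the endpoints $a=1/7$ and $a=1/5$.

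## Appendix: Proof of the Limit Theorem

Sections A.2–A.5 describe the motion of the curves. Sections A.6 and A.7 show where they stop, and that curves which come close have the same endpoint. Section A.8 identifies the coalescent.

### A.1 Scaling and Conventions

We write w.h.p. for "with probability tending to one". The letters $c,C$ denote positive constants that may change from line to line. Fix points $x_i$ in the half-clusters such that Lemma 2.1(b) holds for every pair in the same half. A *curve* is an ascent curve of $\hat f_n$, and a *true curve* is one of $f$.

Replace the sample by a Poisson process of intensity $nf$. Lemmas A.2, A.3 and A.6 show that w.h.p. our curves use only observations in a deterministic set of $P$-mass $o(1)$, and that different halves use disjoint such sets. On a set of mass $o(1)$, the Poisson and fixed-size samples are at total variation distance $o(1)$. It therefore suffices to treat the Poisson sample and one half, say $H^-$.

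Put $u=x/h=(t,y)\in\mathbb R\times\mathbb R^2$, and call $t$ the *level* of $u$. Let $N=nh^3$ and $\sigma^2=Nf(0)\int(\partial_1K)^2$. Write
$$\Phi(u)=\sigma^{-1}\sum_iK(u-X_i/h)=B(u)+G(u),\qquad B=\mathbb E\Phi .$$
Set
$$R=\frac{\sigma}{Nh^2\lambda_1}\asymp n^b,\quad b=\frac{7a-1}2\in(0,a),\qquad \epsilon(t)=\frac R{|t|},\qquad\Theta(t)=\frac{R^2}{|t|}.$$
For $t<0$ we have $\Theta'=\epsilon^2$ and $(\log\Theta)'=1/|t|$. Taylor expansion gives
$$R\nabla B=-(t,\Lambda y)+O(h+h|u|^2),\qquad R\nabla^2B=-\operatorname{diag}(1,\Lambda)+O(h+h|u|),\tag{A.1}$$
and the higher derivatives of $RB$ are $O(h)$. By Bernstein's inequality and Sobolev embedding, on any deterministic unit ball,
$$\mathbb P(\|G\|_{C^j}>x)\le C_j\exp\{-c_j\min(x^2,x\sqrt N)\}.\tag{A.2}$$

Call an event *overwhelming* if it fails with probability $O(n^{-100})$. We work on overwhelming events without further comment. The variables concerned have $L^2$ norms $O(n^{10})$, so this changes conditional expectations by $O(n^{-30})$ in $L^1$, and we omit such terms.

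Let $\bar\epsilon=(\log R)^{-1/2}$, and let $\eta_0>0$ be small, depending only on $K$. By (A.2) and finite-range dependence, there are $C_1,C_2$ such that the following is overwhelming on the ball of radius $O(1/h)$ in which we work:

(Ω) $\bar\epsilon\|G\|_{C^4}\le C_1$, and each ball of radius $\log n$ meets at most $C_2$ unit lattice cubes on which $\bar\epsilon\|G\|_{C^2}>\eta_0$.

Fix a smooth, compactly supported $\psi:\mathbb R^3\to\mathbb R^2$ that is odd in $p_\perp$, where $p=(p_1,p_\perp)$, and satisfies
$$\psi(p)=p_\perp/p_1\quad\text{when }p_1\ge1/5,\ |p|\le C_1+2.$$
Put $L=2\lceil\log n/\sqrt{\log\log n}\rceil$. Then $L\bar\epsilon^2\to0$, $e^{CL}=n^{o(1)}$, and $(C\bar\epsilon)^{L/2}$ is smaller than every negative power of $n$.

We use two couplings.

**(C1)** Suppose that on a box of side $O(L)$ the intensity equals a constant up to a factor $1+O(\iota)$, with $\iota\le n^{-c}$. The monotone rearrangement along one $y$-axis makes the process homogeneous. It preserves levels and moves points by $O(L\iota)$. Apply the proof of (A.2) to the difference of the kernels. This shows that the centered field changes by at most $(\log n)^C\iota$ in $C^2$, overwhelmingly.

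**(C2)** Let $Z=K*W/\|\partial_1K\|_2$, where $W$ is white noise. On a bounded set within distance $n^{-c}/h$ of the origin, $G$ can be coupled with $Z$ so that their $C^2$ distance is overwhelmingly $O(n^{-c'})$. The same holds for the parts generated by a half-space $\{t>t_0\}$.

To obtain (C2), use (C1) and then replace the kernel by its central values on cubes of side $N^{-1/12}$. This costs $O(N^{-1/12})$ in every $L^p$. Each of the $O(N^{1/4})$ Poisson counts can be coupled with a normal variable with $L^p$ error $O(\log N)$ (Komlós, Major and Tusnády, 1975). This costs $O(N^{-1/4}\log N)$. Sobolev embedding and Markov's inequality complete the argument.

### A.2 Loss of Memory

**Lemma A.1.** *Let $G^0$ be the sum of a fixed smooth function vanishing for $t\ge2$ and the centered field of a homogeneous Poisson process on $\{t>1\}$ with intensity of order $N$. For constants $p$ and $\epsilon\le\bar\epsilon$, let $y$ solve*
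$$\dot y=\psi(p+\epsilon\nabla G^0(t,y)),\qquad0\le t\le L.$$
*Then $\mathbb E\dot y_L=\mu(p)+O(n^{-30})$, where $\mu$ depends neither on the fixed function nor on $y_0$. Moreover, $\mu(e_1)=0$ and $\mu-\psi$ is $C\epsilon$-Lipschitz.*

*Proof.* Let $G_j$ be the centered field of the points with levels in $(2j-1,2j+1]$. Put
$$\zeta_j=G_j(\cdot,y_{2j-2}+\cdot),\qquad D_j=y_{2j}-y_{2j-2}.$$
Earlier slabs determine $y_{2j-2}$. By translation invariance, the $\zeta_j$ are therefore independent, and their laws do not depend on the initial data.

For $j\ge1$, the field seen from $y_{2j}$ during $[2j,2j+2]$ is $\zeta_j(\cdot,D_j+\cdot)+\zeta_{j+1}$. Hence
$$D_{j+1}=\Psi_j(D_j,p,\zeta_j,\zeta_{j+1}).$$
Let $z_j$ be the $C^2$ norm of $\zeta_j$ on $\{|y|\le4\sup|\psi|\}$. Gronwall's inequality gives
$$|\partial_p\Psi_j|\le Ce^{C\epsilon(z_j+z_{j+1})},\qquad|\partial_D\Psi_j|\le C\epsilon z_je^{C\epsilon(z_j+z_{j+1})}.$$
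By independence and (A.2), a product of $i$ consecutive bounds of the second kind has $L^4$ norm at most $(C\epsilon)^i$.

Now $\dot y_L=\psi(p+\epsilon\nabla\zeta_{L/2}(L,D_{L/2}))$. Define $\mu(p)$ as the mean of this expression when the recursion starts from $D_1=0$. The error is at most $(C\epsilon)^{L/2}$. The same bounds give $\|\partial_pD_{L/2}\|_2\le C$, which proves the Lipschitz claim. The reflection $y\mapsto-y$ gives $\mu(e_1)=0$. ∎

### A.3 The Approach to the Mode

Let $T_0$ be an integer, chosen in Section A.8, such that for some $c>0$
$$Rn^c\le T_0\le n^{-c}\min(R^2,1/h).\tag{A.3}$$

**Lemma A.2.** *W.h.p. the curve from $x_i$ stays within $R(\log n)^C$ of the true curve until it crosses level $-T_0$ near the origin. The two crossing points are within $(\log n)^C\Theta(-T_0)^{1/2}$ of each other.*

*Proof.* In the original coordinates, the gradient error is $O(hR\sqrt{\log n})$. The propagators of the linearized true flow are bounded, and the true curve needs time $O(\log n)$ to reach level $-T_0/2$. Variation of constants gives the first claim, and also shows that $f$ increases along the curve.

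Return to the scaled coordinates. In the tube just obtained, let $\Pi(u)$ be the point where the true curve through $u$ crosses level $-T_0$. Then
$$|\nabla\Pi|\le C,\qquad|\nabla^2\Pi|\le C/T_0.$$
Indeed, the true flow maps have first derivatives $O(1)$ and second derivatives $O(h)$, and the final projection takes place at scale $T_0$.

Let $s$ be arc length on the true curve, and let $z_s$ be the point of the estimated curve with the same value of $f$. Write
$$\dot z_s=q_s\{\mathbf n(z_s)+v_s\},$$
where $\mathbf n$ is the unit true gradient and $v_s\perp\mathbf n(z_s)$. Here $q_s=1+o(1)$ is the ratio of the true gradient norms at the two points, and $|v_s|\le(\log n)^CR/|z_s|$. Since $\nabla\Pi\,\mathbf n=0$,
$$\frac d{ds}\Pi(z_s)=q_s\nabla\Pi(z_s)v_s.$$
Evaluating $q\nabla\Pi(z)$ at $s-2L$ instead of $s$ changes the integral by at most $(\log n)^CR/T_0$.

Let $\mathcal G_s$ be generated by the observations within distance one of $\{u:f(hu)\le f(hz_s)\}$, a deterministic set. Given $\mathcal G_{s-2L}$, use coordinates centered at $z=z_{s-2L}$ with first axis $\mathbf n(z)$. Within distance $O(L)$, the mean gradient and the intensity are constant up to relative errors $O(L/|z|)$. The level surfaces of $f$ are within $O(L^2/|z|)$ of parallel planes.

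By (C1) and Gronwall's inequality, $v_s$ is thus within $(\log n)^C/|z|$ of a final velocity as in Lemma A.1 with $p=e_1$. Applying that lemma to the last $L$ units gives
$$|\mathbb E(v_s\mid\mathcal G_{s-2L})|\le(\log n)^C/|z|.$$
This integrates to a power of $\log n$.

Split the centered integral into blocks of length $2L$. The even blocks form martingale differences, and so do the odd ones. By Doob's inequality, the mean square of its supremum is at most
$$(\log n)^C\int R^2|z_s|^{-2}\,ds\le(\log n)^CR^2/T_0 .\qquad∎$$

### A.4 Paths Near the Mode

For a large constant $J$, define $T_1$ by
$$\exp\{-T_1^2/(2R^2)\}=(\log n)^J/R.$$
From now on $-T_0\le t\le-T_1$. Thus $\epsilon\le\bar\epsilon$ and $\Theta\ge n^c$. Let $\mathcal F_t$ be generated by the observations outside $\{u:|u|<T_0\log n,\ u_1>t+1\}$.

A curve may turn back or stop, so we attach to it an adapted *path* $y_t$ that is defined at all levels. The path starts at the crossing point of Lemma A.2, on whose event we condition. Between integers it solves
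$$\dot y=\psi(\epsilon(t)\nabla\Phi(t,y)).$$
Fix a large constant $D$. The step from $k$ to $k+1$ is *rough* if $\epsilon\,\partial_tG<-3/4$ somewhere on $[k,k+1]\times\{|y-y_k|\le D\}$.

If the step is rough, and the curve from $(k,y_k)$ reaches level $k+1$ while staying within distance $D$, reset $y_{k+1}$ to the first hitting point. Otherwise make no reset. A path moves by at most $D$ in each step.

Let $\Gamma_t$ be one plus the $C^4$ norm of $G$ on
$$[t-4,t]\times\bigcup_i\{|y-y^i_{t-6}|\le10D\}.$$
The field at these levels is independent of $\mathcal F_{t-6}$. So, given $\mathcal F_{t-6}$, $\Gamma_t$ satisfies a bound of the form (A.2). The first six steps, where $\epsilon\|G\|_{C^4}\le n^{-c}$, can be ignored.

**Lemma A.3.** *Overwhelmingly, the following hold.*

(a) *$|y_t|\le C(R+n^{-c}|t|)$. Hence $\epsilon\nabla B=e_1+O(\epsilon+n^{-c})$ near the path.*

(b) *If the curve reaches an integer level $k$, it first does so at $(k,y_k)$. It stays within distance $D$ of that point until it reaches level $k+1$, and forever if it does not.*

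(c) *No step with $|k|\ge R\log n$ is rough. Any step $k$ is rough with conditional probability at most $R^{-0.54}$, given $\mathcal F_{k-2}$.*

*Proof.* (a) Split the integers modulo six and use the conditional exponential moments of $\Gamma_k$. Overwhelmingly, its average over every $\lceil\log^2n\rceil$ consecutive integers is bounded.

While $|y|/|t|$ is small, (A.1) gives $\dot y=-\Lambda y/|t|+O(\epsilon\Gamma_{k+1}+h|t|)$ on step $k$. A reset is also $O(\epsilon\Gamma_{k+1})$, since roughness forces $\epsilon\Gamma_{k+1}\ge1/2$. Initially $|y|\le n^{-c}T_0$. As $\Lambda\ge I$, variation of constants yields
$$|y_t|\le Cn^{-c}|t|+C\sum_{k\le t+1}\frac{|t|}{|k|}\Big(\frac{R\,\Gamma_k}{|k|}+h|k|\Big)\le C(R+n^{-c}|t|).$$

(b) On a step that is not rough, the truncation in $\psi$ is inactive and the path is the curve. On any step, $\epsilon(k)\Phi$ can increase by at most $2+2C_1$ along the curve while it stays below level $k+1$ and within distance $D$.

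To leave that ball, the curve must travel a length of at least $D-\sqrt3C_2$ outside the exceptional cubes of (Ω). There $|\epsilon(k)\nabla\Phi|\ge1/2$. This is impossible for large $D$, and (b) follows by induction.

(c) The first statement follows from (Ω). For the second, use a fine net of fixed mesh around $y_{k-2}$. On (Ω), roughness forces $\epsilon\,\partial_tG<-0.74$ at one of boundedly many points. Now $\operatorname{Var}\partial_tG=1+o(1)$ and $1/(2\epsilon^2)\ge(1-o(1))\log R$. Bernstein's inequality applies, and $0.74^2>0.54$. ∎

### A.5 The Joint Motion of the Paths

Put
$$A(y)=\int_0^2\operatorname{Cov}\{\nabla_yZ(t,y),\nabla_yZ(0)\}\,dt.$$
Then $A(0)=a_0I$ with $a_0>0$, and $A(y)=0$ for $|y|\ge2$. For a function $V$ of the differences of $Y=(y^1,\dots,y^m)$, let
$$\mathcal LV=\sum_{i,j}\operatorname{tr}\{A(y^i-y^j)\nabla_i\nabla_jV\},$$
$$g_t=\nabla V(Y_t)\cdot\dot Y_t,\qquad\Xi_t=g_t-\epsilon^2\mathcal LV(Y_{t-2}).$$

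**Lemma A.4.** *Let $V$ and $v$ be $\mathcal F_{t-6}$-measurable. Suppose that one of the following holds for $j=1,2,3$.*

(i) *$V$ depends on one difference $\delta$, and $|\nabla^jV|\le v|\delta|^{-j}$. Terms evaluated at $\delta=0$ are set to zero.*

(ii) *All distances between paths are $O(\Theta^{3/4})$, and $|\nabla^jV|\le v$ at all configurations reachable during $[t-6,t]$.*

*Then*
$$|\mathbb E(\Xi_t\mid\mathcal F_{t-6})|\le Cv\epsilon^2(\epsilon+n^{-c}),\qquad\mathbb E(\Xi_t^2\mid\mathcal F_{t-6})\le Cv^2\epsilon^2.$$

*Proof.* The second bound follows from $|\Xi_t|\le Cv\epsilon\Gamma_t$.

For the first we expand $g_t$. If $\epsilon\Gamma_t$ exceeds a small constant, then $g_t$ and each term of the expansion are $O(v\epsilon^3\Gamma_t^3)$, so the expansion holds trivially. Otherwise there is no reset in $[t-2,t]$.

Freeze $\epsilon$ and $p=\epsilon\nabla B$ at $(t,y^1_{t-2})$. This changes $g_t$ by $O(v/|t|)$ in case (i) and by $O(v\Theta^{3/4}/|t|)$ in case (ii). Both are $O(v\epsilon^2n^{-c})$, because $1/|t|=\epsilon^2/\Theta$.

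Now expand to second order in $\epsilon G$, starting from $Y_{t-2}$. The remainder is $O(v\epsilon^3\Gamma_t^3)$. In case (i) this is uniform as $\delta\to0$, since each derivative of $V$ multiplies a difference of field values of size $O(\Gamma_t|\delta|)$.

The term of order zero vanishes. The first-order term is linear in $G(t,\cdot)$, which is centered and independent of $\mathcal F_{t-2}$. Each second-order term has one factor from $G(t,\cdot)$, so its conditional mean is given by the unconditional covariance of $G$. Replacing that covariance by the one of $Z$, and $p$ by $e_1$, costs $O(v\epsilon^2(\epsilon+n^{-c}))$.

For $p=e_1$, with $W_s=\sum_i\nabla_yG(s,y^i)\cdot\nabla_i$, the second-order terms are
$$\epsilon^2\int_{t-2}^tW_sW_tV\,ds-\epsilon^2\sum_i(\partial_tG\,\nabla_yG)(t,y^i)\cdot\nabla_iV.$$
The coefficients of first derivatives of $V$ have mean zero, since they involve an odd number of $y$-derivatives of the covariance at $y=0$. What remains is $\epsilon^2\mathcal LV$. ∎

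Define
$$\rho_0=e^{-(\log n)^{1/4}},\qquad\rho_1=e^{(\log n)^{1/2}},\qquad\rho_2=e^{(\log n)^{3/4}}.$$
Two paths *meet* at the first integer level where their distance is at most $\rho_1$. Let
$$w^i=y^i/\sqrt{2a_0\Theta},\qquad|w|=\max_{i,j}|w^i-w^j|,\qquad\omega=\epsilon+L\epsilon^2+n^{-c}.$$
Before meeting, the rescaled paths are governed by the Ornstein–Uhlenbeck generator
$$\mathcal A=\sum_i\Big(\tfrac12\Delta_i-Qw^i\cdot\nabla_i\Big),\qquad Q=\Lambda+\tfrac12I.$$

**Lemma A.5.** *Let $w=w_{k-2L}$. Suppose that the paths have not met by level $k-2L$ and that $|w|\le\Theta^{1/4}$. Let $\varphi$ be a function of the differences such that $|\nabla^j\varphi|\le v\varrho^{-j}$, $j=1,2,3$, within distance $c\varrho$ of $w$, where $c\rho_1\Theta^{-1/2}\le\varrho\le1$. Then*
$$|k|\,\mathbb E\{\varphi(w_{k+1})-\varphi(w_k)\mid\mathcal F_{k-2L}\}=\mathcal A\varphi(w)+O\Big(v\,\frac{\omega+L/\rho_1}{\varrho^2}+v\,\frac{\omega|w|}\varrho\Big).\tag{A.4}$$

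*Proof.* Over $O(L)$ steps the differences in $w$ move by $O(L\Theta^{-1/2})$. Changing the point of evaluation within this window therefore produces admissible errors. The change of scale from $k$ to $k+1$ contributes the term $-\frac12\sum_i w^i\cdot\nabla_i\varphi$.

Resets occur only for $|k|\le R\log n$, where
$$n^{o(1)}R^{-0.54}\le n^{-c}\sqrt\Theta/|k|.\tag{A.5}$$
So their contribution is admissible too.

It remains to treat $\int_k^{k+1}g_t\,dt$ for $V(Y)=\varphi(Y/\sqrt{2a_0\Theta(k)})$. Split $V$ into its linear part at $Y_{t-L}$ and a remainder.

To the remainder apply Lemma A.4(ii). Its derivatives are bounded by $Cv\varrho^{-2}\Theta^{-1}(1+d_t)$, where $d_t$ is the largest change of a difference during $[t-L,t-6]$. Since $\mathbb E(d_t\mid\mathcal F_{k-2L})\le CL\epsilon$, we obtain $\frac12\sum_i\Delta_i\varphi+O(v\omega\varrho^{-2})$.

For the linear part, consider one pair, with $\delta=y^i-y^j$ and $r=|\delta_{t-L}|$. On $[t-L,t]$, compare each path with the model of Lemma A.1. Use its own value $p_i=\epsilon(t)\nabla B(t,y^i_{t-L})$, but a common intensity for both paths.

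In (C1) we may take $\iota=h^2|t|(L+r)$. In the absence of resets, Gronwall's inequality then bounds the error in velocity by $n^{o(1)}(1/|t|+h^2Rr)$. Resets are covered by (A.5). Since $h^2R|t|\le n^{-c}$, Lemma A.1 and (A.1) give, up to terms whose conditional means given $\mathcal F_{k-2L}$ obey the same error bound,
$$\mathbb E(\dot\delta_t\mid\mathcal F_{t-L})=-\frac{\Lambda\delta_{t-L}}{|t|}+O\Big(\frac{(\epsilon+n^{-c})r+n^{-c}\sqrt\Theta}{|t|}\Big).$$
This supplies the remaining part of $\mathcal A$. ∎

### A.6 Where the Curves Stop

**Lemma A.6.** *If $J$ is large enough, w.h.p. none of our curves reaches level $-T_1-\sqrt R$.*

*Proof.* Take an integer $k$ with $R/\log n\le|k|-T_1\le2R/\log n$, and let $\epsilon=\epsilon(k)$. Then
$$\pi_k:=e^{-1/(2\epsilon^2)}\sim(\log n)^J/R.$$
We show that, given $\mathcal F_{k-2}$, the curve from $(k,y_k)$ stays in a bounded region below level $k+4$ with probability at least $\epsilon^C\pi_k$, where $C$ does not depend on $J$. Using every sixth such $k$ then proves the lemma.

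Move the origin to $(k+4,y_k)$, so that the curve starts at $(-4,0)$. The $\mathcal F_k$-measurable part $G^-$ of $G$ vanishes for $t\ge-2$. With conditional probability at least $1/2$, its $C^2$ norm on a large fixed ball is at most $\epsilon^{-1/2}$. Assume this, and condition on $\mathcal F_k$.

By (C2) and Lemma A.3(a), $\epsilon\nabla\Phi$ is within $n^{-c}$ of the gradient of
$$F=t+\epsilon(\beta\cdot y+G^-+Z^+),\qquad|\beta|\le C,$$
where $Z^+$ is generated by the white noise in $\{t>-3\}$.

Let $\mathcal K$ be the covariance function of $Z$, and let $\xi=\partial_tZ^+(0)$, a standard normal variable. Write $Z^+=-\xi\,\partial_t\mathcal K+Z'$, with $Z'$ independent of $\xi$. Note that $\partial_tZ'(0)=0$. Consider the event $E$ on which
$$|1+\epsilon\xi+\epsilon^2|\le\epsilon^3,\quad|\beta+\nabla_yZ'(0)|\le\epsilon^2,\quad|\nabla^2Z'(0)|\le\epsilon,\quad\|Z'\|_{C^4}\le\epsilon^{-1/2},$$
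the last norm being taken on a large fixed ball. The vector $(\nabla_yZ'(0),\nabla^2Z'(0))$ is a nondegenerate Gaussian, and the last condition fails with probability $O(e^{-c/\epsilon})$. Hence $\mathbb P(E)\ge\epsilon^C\pi_k$.

Put $F_0=t+\partial_t\mathcal K$. The spectral representation of $\mathcal K$ and isotropy give
$$\partial_tF_0\ge c\min(1,|u|^2),\qquad F_0=\gamma\,t|u|^2+O(|u|^5),\quad\gamma>0.$$
On $E$, therefore,
$$\epsilon^{-3}\{F(\epsilon v)-F(0)\}\to\gamma v_1|v|^2-v_1\quad\text{locally in }C^2.$$
The limit has a nondegenerate maximum at $(-(3\gamma)^{-1/2},0)$, which attracts the axis to its left. So for a large constant $M$, curves from a disc of radius $c\epsilon$ around $(-M\epsilon,0)$ remain below level zero forever.

For $-4\le t\le-M\epsilon$, write $\bar u=\min(1,|u|)$. The conditions defining $E$ give
$$\partial_tF\ge c\bar u^2,\qquad|\nabla F|\le C\bar u^2,\qquad|\nabla^2F|\le C\bar u.$$
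Thus the slope $\nabla_yF/\partial_tF$ is bounded and is $C/|t|$-Lipschitz in $y$. Passage from level $-4$ to level $-M\epsilon$ has bounded displacement and Lipschitz constant at most $\epsilon^{-C}$.

Now translate a realization $Z^+\in E$ by $z\in\mathbb R^2$. Let $\Pi(z)$ be the crossing point at level $-M\epsilon$ of the curve from $(-4,0)$, measured relative to the translated trap. On a large fixed disc, $|\Pi(z)+z|\le C$ and $\Pi$ is $\epsilon^{-C}$-Lipschitz.

By Brouwer's theorem $\Pi$ has a zero. So the curve is trapped for all $z$ in a disc of radius $\epsilon^{C}$, and this persists when the gradient is perturbed by $n^{-c}$. The law of $Z^+$ is invariant under these translations. Fubini's theorem gives the required probability. ∎

Call an integer level $k$ *quiet* for a path if $\epsilon(k)\|G\|_{C^2}\le\eta_0$ within distance $20D$ of $(k,y_k)$. By (Ω), all levels with $|k|\ge R\log n$ are quiet, and consecutive quiet levels are at most a constant $L_0$ apart.

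Let $\varsigma=(\log n)^{-3J-15}$. A curve is *captured* when it comes within $\varsigma^2$ of a local maximum around which $\nabla^2\Phi$ is negative definite on the ball of radius $2\varsigma^2$. That whole ball is attracted to the maximum.

**Lemma A.7.** *There is $t_*=n^{o(1)}$ such that w.h.p. the following holds at every quiet level $k\ge-2R\log n$ reached by the curve. Under the flow of $\nabla F$, where $F=\epsilon(k)\Phi$, the curve is captured or reaches level $k+L_0$ within time $t_*$.*

*Proof.* From a quiet level the curve first climbs monotonically for $2D$ units. By Lemma A.3(b), until it reaches level $k+L_0$ it stays in
$$\mathcal B_k=[k,k+L_0]\times\{|y-y_{k-5}|\le(L_0+7)D\}.$$
Let $\mathcal B_k^+$ be the $1/2$-neighborhood of this box.

*Step 1: regularity.* W.h.p. any fixed number of derivatives of $\nabla F$ are bounded on all the sets $\mathcal B_k^+$. We claim that, also w.h.p., wherever $|\nabla F|\le\varsigma$ on these sets, all Hessian eigenvalues have modulus at least $\varsigma$.

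A violation produces a ball of radius $\varsigma$ on which $|\nabla F|$ and $|\det\nabla^2F|$ are $O(\varsigma)$. At a fixed point, $\nabla Z$ and $\nabla^2Z$ are independent. A fixed nonzero cubic polynomial of a nondegenerate Gaussian vector lies in $[-x,x]$ with probability $O(x^{1/3})$ (Carbery and Wright, 2001).

Condition on $\mathcal F_{k-5}$, use (C2), and apply Markov's inequality to the volume of such points. A violation has probability at most
$$C\varsigma^{-3}(\varsigma/\epsilon)^3e^{-1/(2\epsilon^2)}(\varsigma/\epsilon^3)^{1/3}.$$
The sum over $k$ is $O((\log n)^{J+4}\varsigma^{1/3})=o(1)$.

*Step 2: few starting points are slow.* This step is deterministic, given the properties in Step 1. Let $\rho=c\varsigma$, so that the Hessian varies by at most $\varsigma/2$ on balls of radius $\rho$. By the inverse function theorem:

- critical points are $\rho$-separated;
- $|\nabla F(u)|\ge\varsigma|u-q|/2$ within distance $\rho$ of a critical point $q$;
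- $|\nabla F|\ge\varsigma^3/2$ outside the *inner balls*, of radius $\varsigma^2$, around the critical points.

We count critical points by polynomial approximation, as in Yomdin (1983). Use cubes of side $(\log n)^{-1/6}$. On each doubled cube, a Taylor polynomial of large fixed degree approximates $\nabla F$ to within $\varsigma^3$ in $C^1$. Distinct critical points give distinct nondegenerate zeros of this polynomial. By Bézout's theorem, the box has $M=O(\sqrt{\log n})$ critical points.

A curve in the box spends time $O(\varsigma^{-6})$ outside the inner balls. If it leaves an inner ball and reaches distance $\rho$, it raises $F$ by at least $c\varsigma^3$. It then cannot return, because $F$ oscillates by $O(\varsigma^4)$ on the inner ball. So between its first and last visits to an inner ball it stays within $\rho$ of the center. There are at most $M$ such sojourns.

Put $t_i=\varsigma^{-7-2i}$ for $0\le i\le2M+1$. Suppose that a curve stays in the box, uncaptured, until time $t_{2M+1}$. One of the intervals $(t_i,t_{i+1})$ contains no endpoint of a sojourn. By its length it lies inside a sojourn, at a critical point $q$ that is not a maximum.

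For two curves within $\rho$ of $q$, split their difference as $\delta_++\delta_-$ according to the signs of the Hessian eigenvalues. Then
$$\frac d{dt}(|\delta_+|^2-|\delta_-|^2)\ge\varsigma(|\delta_+|^2+|\delta_-|^2).$$
Apply this on lines parallel to an unstable eigenvector. The points that remain within $\rho$ of $q$ for time $T$ have volume at most $e^{-\varsigma T/2}$. Flowing back for time $t_i$ multiplies volume by at most $e^{Ct_i}$. So the slow starting points have volume at most
$$M\sum_i\exp\{Ct_i-\varsigma(t_{i+1}-t_i)/2\}\le e^{-1/\varsigma}.$$

Set $t_*=t_{2M+1}+1$, using the upper bound for $M$. Then $t_*=\exp\{O(\sqrt{\log n}\log\log n)\}$. Let $\mathcal E_k$ be the set of points on level $k$ at which $\partial_tF\ge1/2$ and whose curves stay in $\mathcal B_k$, uncaptured, for time $t_*$. Flowing this set for one unit of time shows that its area is $O(e^{-1/\varsigma})$. If the properties of Step 1 fail on $\mathcal B_k^+$, put $\mathcal E_k=\varnothing$.

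*Step 3: the curve avoids $\mathcal E_k$.* Let $\bar K(y)=\int K(t,y)\,dt$. Choose $z_0$ with $\nabla^2\bar K(z_0)$ invertible. This is possible by Sard's theorem, since $\nabla\bar K$ covers a neighborhood of zero. Let $\mathcal Q$ be the ball of radius $\eta_0$ around $(k-2,y_{k-5}-z_0)$. It overwhelmingly contains an observation, and observations in it do not affect $\mathcal E_k$.

Let $E_k$ be the event that $\|\nabla F-e_1\|_{C^1}\le2\eta_0$ within distance $10$ of $(k-5,y_{k-5})$, and that the curve from this point crosses level $k$ in $\mathcal E_k$. It suffices to bound $\mathbb P(E_k)$.

Add one observation $X=(X_1,X_\perp)\in\mathcal Q$ to a fixed configuration. If $E_k$ holds for some $X$, then the $C^1$ bound holds with $3\eta_0$ for all $X\in\mathcal Q$. By the variational equation, the derivative of the crossing point with respect to $X_\perp$ is
$$-(\epsilon/\sigma)\{\nabla^2\bar K(z_0)+O(\eta_0)\}.$$
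For each $X_1$ the crossing point is therefore an injective function of $X_\perp$, with Jacobian at least $n^{-C}$. So the values of $X$ that produce $E_k$ have volume at most $n^Ce^{-1/\varsigma}$. The Mecke formula for Poisson processes gives $\mathbb P(E_k)\le n^Ce^{-1/\varsigma}+O(n^{-100})$. Summing over $k$ finishes the proof. ∎

Applying Lemma A.7 at the last quiet level reached by a curve proves Theorem 3.1(a).

### A.7 Paths That Meet Have the Same Endpoint

**Lemma A.8.** *Fix $\eta>0$. The probability that two paths meet at a level with $|t|\ge Rn^\eta$, while their curves have different limits, tends to zero.*

*Proof.* Let $r$ be the distance between the paths. For radial functions,
$$\mathcal LV=a_\parallel(r)V''+a_\perp(r)V'/r.$$
Here $a_\parallel$ and $a_\perp$ are the integrals of $(1-\cos r\xi_1)\xi_1^2$ and $(1-\cos r\xi_1)\xi_2^2$ against a constant multiple of $|\hat K(0,\xi)|^2d\xi$, where $\hat K$ is the Fourier transform. Both are positive for $r>0$ and have order $r^2$ at zero. Their ratio $a_\perp/a_\parallel$ tends to $1/3$ at zero, by isotropy, and equals one for $r\ge2$.

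Choose a smooth $q(r)>a_\perp/a_\parallel$ that equals $1$ near zero and $1+1/(2\log r)$ for large $r$. Solve $V''=-qV'/r$ with $V=\log r$ near zero. Then $V$ is increasing, $V\asymp\sqrt{\log r}$ at infinity, Lemma A.4(i) applies, and
$$\mathcal LV\le-c/(1+r^3).$$

*Step 1: reaching a small distance.* From the meeting level, run until the first integer level at which $r\notin(\rho_0,\rho_2)$ or $\Theta$ has grown by $\rho_2^4=n^{o(1)}$. During this stretch $\epsilon\le n^{-c}$, there are no resets, and the total error from Lemma A.4 is $o(1)$.

Initially $V-V(\rho_0)\le C(\log n)^{1/4}$, whereas $V(\rho_2)\asymp(\log n)^{3/8}$. Optional stopping shows that exit above $\rho_2$ has probability $o(1)$. It also bounds the expected growth of $\Theta$ by $C\rho_2^3(\log n)^{1/4}$. So w.h.p. we stop at a level $k_0$ with $r\le\rho_0$. If $r=0$ there, we are done.

*Step 2: staying together.* Put $\Delta_t=\Theta(t)-\Theta(k_0)$, and choose $c_0>0$ with $\mathcal LV\le-c_0$ for small $r$. Center $\Xi_t$ given $\mathcal F_{t-6}$, and split the unit intervals modulo seven. Lemma A.4 and Doob's inequality on dyadic ranges of $\Delta$ show that w.h.p., for all $k\ge k_0$,
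$$\int_{k_0}^kg_t\,dt\le\int_{k_0}^k\epsilon^2\mathcal LV(r_{t-2})\,dt+(\log n)^{1/5}+\frac{c_0}4\Delta_k.\tag{A.6}$$

Call an interval between consecutive quiet levels of the first path *bad* if it contains a rough step of either path. By Lemma A.3(c), w.h.p. there are at most $R^{1/2}$ bad intervals. On each of them $\Delta\ge R/(3\log n)$.

We prove by induction that, until a common capture, both curves reach each quiet level $k$ and
$$\log r_k\le-\tfrac12(\log n)^{1/4}-\tfrac12c_0\Delta_k.\tag{A.7}$$
On an interval that is not bad, the paths are the curves. There $r$ changes by a bounded factor, and the increment of $\log r$ is $\int g$.

At the start of a bad interval, (A.7) gives $r\le\exp(-R^{1-o(1)})$. During the passage described in Lemma A.7, the two curves stay within $e^{Ct_*}r$ of each other. If the first is captured, both converge to the same maximum. Otherwise both cross the next quiet level, transversally, and $\log r$ grows by at most $Ct_*$.

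The quantities $g$ and $\mathcal LV$ are bounded on bad intervals and on the two units after them. Bad intervals therefore add at most $R^{1/2}n^{o(1)}=o(\Delta_k)$ to the bound obtained from (A.6). Elsewhere $\mathcal LV\le-c_0$. This proves (A.7). By Lemma A.6, the induction must end in a common capture. ∎

Conversely, by Lemma A.3(b), curves with the same limit have paths at bounded distance at some integer level. So w.h.p. paths that never meet belong to different clusters.

### A.8 Identification of the Coalescent

Use the *clock* $s=\log\Theta/\log n$, which ends at $b+o(1)$. For a pair $e=\{i,j\}$, write $w_e=w^i-w^j$. Paths are *spread* if $\log|w_e|=o(\log n)$ for all pairs. Fix a smooth $\chi\ge0$ on $\mathbb R^2\setminus\{0\}$ that equals $\log(1/|z|)$ for $|z|\le1/2$ and vanishes for $|z|\ge1$.

We call the left side of (A.4) the *drift* of $\varphi$. To stop optionally, we sum (A.4) over the $k$ for which $k-2L$ lies between two stopping times. Shifting the endpoints by $2L$ changes each $w_e$ by $O(L\Theta^{-1/2})=o(\min(1,|w_e|))$, which is harmless for all the functions below. The estimates also hold conditionally on the past at an initial stopping time, outside an event of probability $o(1)$.

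*Step 1: late meetings are unlikely.* Suppose that $\chi(w_e)=o(\log n)$ at clock $b-\eta$. We claim that the pair meets afterwards with probability at most $C\eta+o(1)$, where $C$ does not depend on $\eta$.

For a large constant $C_3$, let
$$\alpha_0=C_3(\epsilon+L\epsilon^2),\qquad\alpha=\alpha_0+1/\log n,\qquad\varphi=1-e^{-\alpha\chi(w_e)}.$$
For $z=|w_e|<1/2$, the Laplacian of $\varphi$ is $-\alpha^2z^{\alpha-2}$. Half of it absorbs the error in (A.4). The derivative of $\alpha$ with respect to $\log\Theta$ is at most $2\alpha_0$. Including this variation, the drift is at most
$$C\alpha+z^\alpha\{C\alpha_0\log(1/z)-\tfrac12\alpha^2z^{-2}\}\le C/\log n+C\sqrt{\alpha_0}.$$
The final bound also holds for $z\ge1/2$.

Since $\int\sqrt{\alpha_0}\,d\log\Theta=o(1)$, the expected increase of $\varphi$ is at most $C\eta+o(1)$. Initially $\varphi=o(1)$, while at a meeting $\varphi$ is bounded away from zero. This proves the claim.

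*Step 2: positions before the first meeting.* Start with spread paths at a clock value tending to $s_0>0$. Let $S$ be the clock of the first meeting. Stop at $S\wedge(b-\eta)$, so that $\omega\le n^{-c}$ throughout. We use three test functions.

First, $|w_e|^2$ has drift at most $C$. Hence w.h.p. $|w|\le n^{o(1)}$ throughout, and we also stop if this fails.

Second, $\chi(w_e)^2$ is $O(\log^2n)$ and has drift at least $|w_e|^{-2}-C\log n$. Hence
$$\mathbb E\sum_k|w_{e,k}|^{-2}/|k|\le C\log^2n.\tag{A.8}$$
Along a subsequence, for almost every $s$, the paths are therefore spread at clock $s$ w.h.p. on $\{S>s\}$.

Third, two distinct pairs $e,e'$ define four independent linear functionals of $(w^i)_i$. Let $\rho$ be the norm of the orthogonal projection onto the corresponding four-dimensional space, so that $\rho\asymp|w_e|+|w_{e'}|$. Then
$$\mathcal A\rho^{-1}\le-\tfrac12\rho^{-3}+C\rho^{-1}.$$
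By (A.4), the drift of $\rho^{-1}$ is at most $C$, and so w.h.p. $\rho\ge n^{-o(1)}$ throughout. Consequently only one pair meets at time $S$. After one member of that pair is removed, the remaining paths are spread.

*Step 3: the meeting rate.* A difference $w_e$ has generator $\Delta-Qz\cdot\nabla$. With $q_j=\kappa_j+1/2$, its transition density from $z=(z_2,z_3)$ to zero is
$$p_t(z)=\prod_{j=2,3}(2\pi v_j)^{-1/2}\exp\Big(-\frac{e^{-2q_jt}z_j^2}{2v_j}\Big),\qquad v_j=\frac{1-e^{-2q_jt}}{q_j}.$$
Its limit as $t\to\infty$ is $p_\infty=\nu/(4\pi)$. Define
$$U(z)=2\pi\int_0^\infty\{p_\infty-p_t(z)\}\,dt.$$
The backward equation gives $\mathcal AU=-\nu/2$ away from zero. From the formula, $U=\log|z|+O(1)$ for $|z|\le1$, and $|U|\le C\log(2+|z|)$ for $|z|\ge1$. Also $|\nabla^jU|\le C\min(1,|z|)^{-j}$ for $j=1,2,3$.

By (A.4) and (A.8), for $s<b-\eta$,
$$\mathbb E\,U(w_e\text{ at }S\wedge s)-U(w_e\text{ at }s_0)=-\frac\nu2\,\mathbb E(S\wedge s-s_0)\log n+o(\log n).\tag{A.9}$$
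If $S\le s$ and $e$ is the meeting pair, then $U/\log n=-S/2+o(1)$. In every other case, Step 2 shows that the bounded variable $U/\log n$ tends to zero in probability, for almost every $s$. So each subsequential limit law satisfies
$$\mathbb E[S;\ S\le s,\ e\text{ meets}]=\nu\int_{s_0}^s\mathbb P(S>v)\,dv.$$
Equivalently,
$$\mathbb P(S\in ds,\ e\text{ meets})=\frac\nu s\,\mathbb P(S>s)\,ds.$$
These equations have a unique solution. It is the law of the first jump of Kingman's coalescent in the time $\nu\log(s/s_0)$.

*Step 4: the three ranges of $a$.* By Lemma 2.1(b), two true curves at level $-T$ are at distance of order
$$h^{\kappa_2-1}T^{\kappa_2}=\Big(\frac T{T_\times}\Big)^{\kappa_2+1/2}\Theta(-T)^{1/2},\qquad T_\times=(Rh^{1-\kappa_2})^{1/(\kappa_2+1/2)}.$$
We have $hT_\times\le n^{-c}$. The clock at $-T_\times$ tends to
$$\frac{a+\kappa_2(6a-1)}{\kappa_2+1/2}=\theta b.$$

Suppose first that $a_-<a<a_+$, that is, $0<\theta<1$. Take $T_0=\lceil\rho_1T_\times\rceil$. Then (A.3) holds, and by Lemma A.2 the paths start spread at clock $\theta b+o(1)$.

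At each meeting discard one of the two paths. By Lemma A.8 it has w.h.p. the same endpoint as the path retained. By Step 2 we can restart Step 3 with the remaining paths, at most $m-1$ times.

By (A.8), we may stop at a clock value in $(b-2\eta,b-\eta)$ at which the survivors are w.h.p. spread. By Step 1, their endpoints are distinct with probability at least $1-C\eta-o(1)$. Letting $\eta\to0$ gives Kingman's coalescent at time $\nu\log(1/\theta)$.

Suppose next that $a\ge a_+$, that is, $\theta\ge1$. Take $T_0=\lceil Rn^\eta\rceil$. By Lemma A.2, w.h.p. all $|w_e|\ge1$ initially. Step 1 bounds the probability of any meeting by $C\eta+o(1)$. The limit partition consists of singletons.

Suppose finally that $a\le a_-$, that is, $\theta\le0$. Take $T_0=\lceil R^2n^{-\eta}\rceil$, and consider one pair. Initially $|w_e|\le n^{o(1)}$. If the pair has not already met, (A.9) holds with $s_0=\eta$, since its proof used no lower bound on the initial distance beyond $\rho_1$.

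The initial value of $U$ is at most $o(\log n)$, and the final value is at least $-\frac12(S\wedge s)\log n-C$. Hence
$$(\nu-1)\,\mathbb E(S\wedge s)\le\nu\eta+o(1).$$
With $s=b/2$, the pair meets before clock $b/2$ with probability at least $1-C\eta-o(1)$. By Lemma A.8 the limit partition has a single block. This completes the proof of Theorem 3.1. ∎

### A.9 Proof of Corollary 3.2

Mixed moments of the power sums $\sum_CP(C\mid H)^j$, $j\ge2$, are probabilities of events about the partition of finitely many independent points. They converge by Theorem 3.1 and dominated convergence, jointly over the halves. The power sums are continuous and separate points on the compact space of ranked nonnegative sequences with sum at most one. This proves (a), with independent limits for different halves.

The mean of $\sum_CP(C\mid A)P(C\mid A')$ tends to $1-e^{-\tau}$ for all $A,A'\subset H$ of positive probability. Expanding the square gives (b).

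For distinct halves, $\sum_CP(C\cap H)P(C\cap H')\to0$ in mean. So, up to vanishing mass, each estimated cluster lies in a single half. An optimal matching then assigns to each true cluster the largest estimated cluster in either of its halves, and (c) follows from (a). ∎
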